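\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qbar}{\overline Q}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\E}{\mathsf E}

\title{Order-Optimal Worst-Case Delay by Local Monotone Routing in a Ring of Fluid Queues with Fluctuating Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies delay in a fluid queueing system of $n$ parallel servers with fluctuating saturation rates, where traffic can be diverted at a bounded rate between neighbors on a ring. We introduce a memoryless monotone routing policy that reads two adjacent queues and favors one direction or the other according to their level. Suppose that a clairvoyant planner can keep every queue at most $w$ while carrying an extra demand $\eps$ per server and using only a fixed fraction, in $[1/2,1)$, of the diversion rate. Then our policy, tuned to $w$, has time-average queue $O(w\log\nu)$ per server, where $\nu=\min\{n,1/\eps\}$. If $\nu$ is large and at most half of each server's traffic is divertible, this order is worst-case optimal among all deterministic causal policies, including centralized ones. Under the same conditions, logit routing and every other policy that applies a common monotone Lipschitz function to differences of adjacent queues have worst case $\Omega(w\nu)$. For Markovian saturation rates with arbitrary correlations, we bound the stationary tails by those of any policy operating under the planner's restrictions. For independent, uniformly mixing links with bounded fluctuations and spare capacity $2\eps$, we obtain a mean queue of $O(\log^{5/2}(1/\eps))$ when $n\ge1/\eps$.
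\end{abstract}

\section{Introduction}

When an incident reduces the capacity of a link, the resulting delay depends on how well traffic finds spare capacity elsewhere. Jin and Amin~\cite{jin} modeled this situation by a \emph{piecewise-deterministic queueing} (PDQ) system, in which parallel fluid queues have Markovian saturation rates. They gave stability conditions for monotone routing policies, with logit and piecewise-affine routing as the main queue-responsive examples. Stability alone does not tell an operator which policy to choose. In this note, we ask how small the queues can be made, and whether monotone policies attain that level. We consider the sparse case in which a traveler can use at most two adjacent links on a ring, as in the long chain of \cite{jordan}. Spare capacity may then be many diversions away from the incident.

Earlier work on such systems treats the fluctuations either as adversarial or as independent. In the adversarial setting, local rules that send traffic toward the shorter queue have been compared with the best schedule in hindsight, with buffer bounds polynomial in the network size \cite{al,abbs}. In the independent setting, polylogarithmic imbalance is known for graphical allocation \cite{bf,oke2} and, in a related form, for dynamic spatial matching \cite{kanoria}. The strategies of \cite{bf,kanoria} compare aggregate loads over a hierarchy of regions. In contrast, a class of two-endpoint rules containing greedy and threshold rules has imbalance $\Omega(\sqrt n)$ on the $n$-cycle \cite{oke1}.

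The closest precedent for our policy is the odd--even forwarding rule of \cite{dobrev,psr}, to which we owe the idea of letting a decision alternate with the queue level. That rule moves packets along a line to a known destination. It needs buffers of size $O(\log n+\sigma)$, where $\sigma$ bounds the \emph{total} burst that must cross an edge. In our problem, the required direction of flow is unknown and varies in space and time. Moreover, every server may hold a burst $w$ at once, so $\sigma$ can be of order $nw$. To our knowledge, a logarithmic guarantee against this benchmark has not been obtained before.

In Section~\ref{Sec_Model}, we define the system, the \emph{alternating} routing policy, and the benchmark. The benchmark is a planner who knows the future and has storage $w$ at each server. The planner must carry an extra demand $\eps$ per server and leave a fixed part of the diversion rate unused.

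In Section~\ref{Sec_Main}, we show that the best achievable worst-case mean queue is of order $w\log\nu$, where $\nu=\min\{n,1/\eps\}$. The lower bound (Theorem~\ref{Thm1}) covers all deterministic causal policies, provided that $\nu$ is large and at most half of each server's traffic is divertible. The upper bound (Theorem~\ref{Thm2}) is attained by the alternating policy, which belongs to the class studied in \cite{jin}. Thus memory, global information, and non-monotone routing together gain at most a constant factor in the worst case. Theorem~\ref{Thm1} also shows that policies based on queue differences incur order $w\nu$, whatever their gain. We then derive stationary bounds for arbitrarily correlated Markovian capacities (Proposition~\ref{prp1}) and for independent links (Proposition~\ref{prp2}).

Section~\ref{Sec_Ex} works out a two-mode example and carries Proposition~\ref{prp2} over to any connected graph with enough divertible traffic on each edge.

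\section{Piecewise-Deterministic Queueing System on a Ring}
\label{Sec_Model}

Consider $n\ge3$ servers, indexed modulo $n$. Server $k$ has queue length $Q_k(t)\ge0$, saturation rate $U_k(t)\ge0$, and \emph{nominal inflow} $\theta_k\ge2$. The \emph{capacity path} $U$ is bounded and measurable. For each $k$, a stream of rate 2 can use either server $k$ or server $k+1$, and is nominally split evenly; this fixes the unit of flow. The operator chooses the \emph{diversion} $J_k(t)\in[-1,1]$ from $k$ to $k+1$. The dynamics are
\begin{align}
\dot Q_k=\theta_k+J_{k-1}-J_k-U_k+\dot L_k,
\label{eq_dyn}
\end{align}
where the \emph{unused capacity} $L_k$ is non-decreasing and increases only when $Q_k=0$. Differential relations are understood to hold almost everywhere. With $|\cdot|$ the 1-norm, the \emph{mean queue} is
\begin{align*}
\Qbar:=\limsup_{t\to\infty}\frac1{nt}\int_0^t|Q(\tau)|d\tau.
\end{align*}

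A policy is \emph{causal} if $J(t)$ is a deterministic function of $Q(0)$ and of the path $U$ up to time $t$. We are mainly interested in the following much smaller class.

\begin{asm}
\label{Asm_G}
The diversions are $J_k=G(Q_k,Q_{k+1})$, where $G:\real_{\ge0}^2\to[-1,1]$ is Lipschitz, non-decreasing in its first argument, and non-increasing in its second.
\end{asm}

In this case the inflows
\begin{align*}
\phi_k(q):=\theta_k+G(q_{k-1},q_k)-G(q_k,q_{k+1})
\end{align*}
satisfy \cite[Assumption 2]{jin}. Equation \eqref{eq_dyn} has a unique solution, since $\phi$ and the one-dimensional reflection map are Lipschitz. We will repeatedly use the standard inequality (cf.\ \cite{cm,como})
\begin{align}
\sum_{k:\,q_k>q_k'}\big(\phi_k(q)-\phi_k(q')\big)\le0,\qquad q,q'\in\real_{\ge0}^n.
\label{eq_key}
\end{align}
If the index set is the whole ring, the sum is zero. Otherwise it telescopes on each maximal arc of the index set, and both boundary terms are non-positive by monotonicity. By \eqref{eq_key}, $\sum_k(Q_k-Q_k')_+$ is non-increasing for two solutions with the same $U$. Hence the dynamics preserve order and do not increase $|Q-Q'|$.

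Let $\sat$ denote the projection onto $[-1,1]$. Two families satisfy Assumption~\ref{Asm_G}:
\begin{enumerate}
\item \emph{Comparison} policies: $G(x,y)=g(x-y)$, with $g$ non-decreasing and Lipschitz. Logit routing is $g(z)=\tanh(\beta z)$, and piecewise-affine routing on queue differences is $g(z)=\sat(\beta z)$.
\item \emph{Alternating} policies:
\begin{align}
G(x,y)=\sat\Big(2\big[s(x)-s(y)+\sin s(x)\big]\Big).
\label{eq_alt}
\end{align}
Here the \emph{score} $s$ is any $C^1$ function on $\real_{\ge0}$ whose derivative is positive, non-increasing, and satisfies $s'(x/2)\le2s'(x)$. The policy is monotone because $z+\sin z$ is non-decreasing.
\end{enumerate}
A comparison policy needs a slope in the queue profile to change the diverted flow. An alternating policy can carry flow in either direction along a flat profile, depending on its level.

We now define the benchmark. Throughout, $\eta\in(0,1/2]$ is fixed, $\eps\in(0,1/3]$, and
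\begin{align*}
\nu:=\min\{n,1/\eps\}.
\end{align*}

\begin{dfn}[Plan]
A \emph{$(w,\eps)$-plan} for a path $U$ consists of locally absolutely continuous queues $a_k(t)\in[0,w]$, measurable diversions $b_k(t)$ with $|b_k|\le1-\eta$, and locally integrable discard rates $d_k(t)\ge0$, such that
\begin{align}
\dot a_k\ge\theta_k+\eps+b_{k-1}-b_k-U_k-d_k.
\label{eq_plan}
\end{align}
The path is \emph{$(w,\eps)$-serviceable} if it has such a plan with $d=0$.
\end{dfn}

The inequality in \eqref{eq_plan} allows for unused capacity. A plan may depend on the entire path $U$. It appears only in the analysis, and the policy never sees it.

Our two theorems concern individual paths. The propositions use the stochastic model of \cite{jin}:

\begin{asm}
\label{Asm_I}
$U(t)=u^{I(t)}$, where the \emph{mode} $I(t)$ is an irreducible finite-state continuous-time Markov chain.
\end{asm}

As in \cite{jin}, such a PDQ system is \emph{stable} if the law of $(I(t),Q(t))$ converges in total variation to the same probability measure from every initial condition. A mode $i^*$ is \emph{nominal} if $u_k^{i^*}>\theta_k$ for all $k$.

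\section{Queue Lengths of Feedback-Controlled PDQs}
\label{Sec_Main}

This section contains two lower bounds (Theorem~\ref{Thm1}) and an upper bound that matches the first of them (Theorem~\ref{Thm2}). The positive constants $c$ and $C$ may change from line to line.

\begin{thm}
\label{Thm1}
There are absolute constants $c,\nu_0>0$ such that the following holds whenever $\nu\ge\nu_0$, $w>0$, and $\theta_k\ge4$ for all $k$. Fix any initial condition.
\begin{enumerate}[(i)]
\item For every causal policy, there is a $(w,\eps)$-serviceable path on which $\Qbar\ge cw\log\nu$.
\item For every comparison policy, there is a $(w,\eps)$-serviceable path on which $\Qbar\ge cw\nu$.
\end{enumerate}
The policies may depend on $n$, $w$, and $\eps$. In both cases, the path satisfies $|U_k-\theta_k|\le4$.
\end{thm}

\begin{proof}
\underline{Part (i)}:
We use nested sets, as in the lower bounds of \cite{anr,dobrev,psr}, to force the policy to waste capacity. Write $U_k=\theta_k+\eps-\xi_k$. We construct $\xi$, with $|\xi_k|\le1$, together with a plan satisfying $\dot a_k=\xi_k+b_{k-1}-b_k$.

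Let $h=w/2$, and let $m=16^D$ be the largest power of 16 not exceeding $\nu^{1/3}$. Choose $\lfloor n/m\rfloor$ disjoint arcs of $m$ servers, called groups. They cover at least half of the ring. Outside the groups, $\xi=0$.

Time is divided into cycles. Each cycle starts with $a_k=2h$ for all $k$. In each group, let $S_0$ be the whole group, and perform the following stage for $j=0,\ldots,D-1$:
\begin{enumerate}
\item For a time $h$, set $\xi=-1$ on $S_j$ and $\xi=0$ on the rest of the group.
\item For a time $h|S_j|/8$, set $\xi=0$.
\item Split $S_j$ into 16 equal arcs, and let $S_{j+1}$ be one with the least total queue.
\end{enumerate}
Since the policy is causal, this rule defines a single path $U$.

Step 1 lowers $a$ from $2h$ to $h$ on $S_j$. The planner knows $S_{j+1}$ in advance. During Step~2, it empties an adjacent one of the 16 arcs into $S_{j+1}$, at a constant rate per server. This needs $|b_k|\le1/2$ and restores $a=2h$ on $S_{j+1}$. After the last stage, we use constant values $\xi_k\in[0,1]$ for a time $2h$ to return every $a_k$ to $2h$. Thus the path is serviceable. The cycle has a fixed length $P\le hm$. The integral of $\sum_k\xi_k$ over a group, taken from the start of the cycle, stays in $[-2hm,0]$ and ends at zero.

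Let $x_j$ be the average of $Q$ over $S_j$ when $S_j$ is chosen. Let $\Lambda_j$ be the capacity unused on $S_j$ during stage $j$. Diversions bring traffic into $S_j$ at rate at most 2, and $|S_j|\ge16$. Hence
\begin{align*}
x_{j+1}\le x_j-h+\frac{2(h+h|S_j|/8)+\Lambda_j}{|S_j|}\le x_j-\frac h2+\Lambda_j.
\end{align*}
Since $x_D\ge0$, the group leaves at least $hD/2-x_0$ unused in the cycle.

We may assume that $\Qbar<\infty$. Since $Q$ is Lipschitz, this implies $|Q(t)|/t\to0$. By \eqref{eq_dyn}, the total unused capacity in the first $R$ cycles is $n\eps PR+\mathrm o(R)$. Therefore the average of $x_0$ over all groups and these cycles is at least
\begin{align*}
hD/2-2\eps m^2h-\mathrm o(1)\ge hD/2-h-\mathrm o(1),
\end{align*}
where we used $\eps m^2\le\nu^{-1/3}$. Throughout a cycle, the average queue of a group is at least $x_0-2h-\eps P-2P/m\ge x_0-5h$. Thus $\Qbar\ge\frac12(hD/2-6h)\ge cw\log\nu$ for large $\nu$.

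\medskip\noindent\underline{Part (ii)}:
We construct a high, oscillating staircase along which the policy diverts little traffic on average. Let $h=w/64$, $r=\lfloor\nu/512\rfloor$, and $\ell=32r$. Partition the ring into arcs with lengths in $[\ell,2\ell)$.

Define a continuous $n$-periodic function $\Psi$ on $\real$ as follows, using in each arc the coordinate that starts at 0. Let $\Psi(0)=0$. On $[16j,16j+1]$, let $\Psi$ have slope $1$ for $1\le j<r$ and slope $-1$ for $r<j<2r$. Elsewhere its slope is zero. Let $\zeta(t)$ move back and forth over $[0,16]$ at speed $1/h$, and set
\begin{align*}
B_k(t)=h\Psi\big(k+\zeta(t)\big),\qquad \Gamma_k(t)=g\big(B_k(t)-B_{k+1}(t)\big)-g(0).
\end{align*}
Then $B$ has period $32h$ and $|\dot B_k|\le1$. It vanishes at the first server of each arc, and $|B(t)|/n\ge cw\nu$. Furthermore, $B_k\ne B_{k+1}$ for at most $1/8$ of each period. So the time average of $\Gamma_k$ satisfies $|\overline\Gamma_k|\le1/4$.

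At the first server of each arc, let $\kappa_k$ be $2\eps$ times the length of the arc; elsewhere let $\kappa_k=0$. Note that $\kappa_k\le1/4$. Define
\begin{align*}
U_k=\phi_k(B)-\dot B_k-\eps+\kappa_k,
\end{align*}
so that $|U_k-\theta_k|\le4$. There are constants $\rho_k$, vanishing between arcs, with $\rho_{k-1}-\rho_k=\kappa_k-2\eps$ and $|\rho_k|\le1/4$. For $b_k=\overline\Gamma_k+\rho_k$ and $d=0$, the right-hand side of \eqref{eq_plan} equals
\begin{align*}
\dot B_k-(\Gamma_{k-1}-\Gamma_k)+(\overline\Gamma_{k-1}-\overline\Gamma_k).
\end{align*}
This function is periodic, has mean zero, and is bounded by 4. Its primitive therefore varies by at most $64h=w$, and the path is serviceable.

Finally, if $B_k>Q_k$, then $\kappa_k=0$. Hence \eqref{eq_dyn} and \eqref{eq_key} give
\begin{align}
\frac d{dt}\sum_k(B_k-Q_k)_+\le-\eps\,\#\{k:B_k>Q_k\}.
\label{eq_sub}
\end{align}
Thus $Q\ge B$ after a finite time, and $\Qbar\ge cw\nu$.
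\end{proof}

Part (i) shows that a factor $\log\nu$ is the cost of not knowing the future. The next result shows that no further loss in order comes from Assumption~\ref{Asm_G}. To state it, define the frequency of queues above $H$:
\begin{align*}
\pi_t(H):=\frac1{nt}\int_0^t\#\{k:Q_k(\tau)>H\}\,d\tau.
\end{align*}

\begin{thm}
\label{Thm2}
There are constants $c,C>0$, depending only on $\eta$, with the following property. Suppose that the system starts from $q$ and is controlled by the alternating policy with score $s$. Let $H>0$, and let $(a,b,d)$ be any $(w,\eps)$-plan for $U$ with $w\le1/(8s'(H))$. Then, for all $t>0$,
\begin{align}
\eps\,\pi_t(H)\le\frac1{nt}\Big(\sum_k\big(q_k-\tfrac34H\big)_++\int_0^t|d(\tau)|\,d\tau\Big)+\Delta(H),
\label{eq_main}
\end{align}
where
\begin{align*}
\Delta(H)=\left\{\begin{array}{ll}
0, & \mbox{if }Hs'(H)\ge C\log n,\\
Ce^{-cHs'(H)}, & \mbox{o.w.}
\end{array}\right.
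\end{align*}
If $d=0$ and $\Delta(H)=0$, then all queues are at most $H$ after a finite time.

In particular, for $w>0$ and $s(x)=x/(8w)$, every $(w,\eps)$-serviceable path has
\begin{align}
\Qbar\le C'w\log\nu,
\label{eq_opt}
\end{align}
where $C'$ depends only on $\eta$.
\end{thm}

The proof compares $Q$ with a barrier built from the plan. Set
\begin{align*}
Z=\frac H8,\qquad W=\frac{2\pi}{s'(H)},\qquad M=\Big\lfloor\frac ZW\Big\rfloor,\qquad T=\frac W5\Big(1+\frac\eta2\Big)^{M-1}.
\end{align*}
Let $y$ solve the following equation, whose right-hand side is Lipschitz in $y$:
\begin{align}
&\dot y_k=\Phi_{k-1}-\Phi_k,\qquad y(0)=0,\label{eq_y}\\
&\Phi_k:=G(B_k,B_{k+1})-b_k,\qquad B_k:=\tfrac34H+a_k+y_k.\nonumber
\end{align}
We establish two claims:
\begin{enumerate}[(A)]
\item If $M\ge2$, then $\max_k|y_k|<Z$ on $[0,T]$. If also $5T>nZ$, this holds for all time.
\item While $\max_k|y_k|<Z$, the traffic above the barrier, $V=\sum_k(Q_k-B_k)_+$, satisfies
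\begin{align}
\dot V\le-\eps\,\#\{k:Q_k>B_k\}+|d|.
\label{eq_V}
\end{align}
\end{enumerate}
Claim (A) is the main step. We show that an excess of traffic above one level requires a geometrically larger excess, at an earlier time, above a slightly lower level.

\begin{proof}[Proof of Theorem~\ref{Thm2}]
If $M\le1$, then $Hs'(H)<32\pi$, and \eqref{eq_main} is trivial for large $C$. So assume that $M\ge2$. Then $w\le Z$, and $B_k\in[5H/8,H]$ as long as $|y_k|\le Z$.

\medskip\noindent\underline{Claim (A)}:
We work up to the first time $t^*$ at which $\max_k|y_k|=Z$.

Call $p\in[-Z,Z]$ a \emph{right level} if $\sin s(\frac34H+p)=1$, and a \emph{left level} if this sine is $-1$. Since $s'\ge s'(H)$ on $[0,H]$, every closed subinterval of $[-Z,Z]$ of length $W$ contains a level of each kind. For $x=\frac34H+p$, we have $s(x+w)-s(x)\le2s'(H)w\le1/4$. By \eqref{eq_alt}, $G(x,x+w)=1$ at a right level, and $G(x+w,x)=-1$ at a left level. Monotonicity of $G$ and the bounds on $a$ and $b$ now give $|\Phi_k|\le2$ and
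\begin{subequations}
\label{eq_levels}
\begin{align}
y_k\ge p\ge y_{k+1},\ p\mbox{ a right level}\quad&\Longrightarrow\quad\Phi_k\ge\eta,\label{eq_right}\\
y_k\le p\le y_{k+1},\ p\mbox{ a left level}\quad&\Longrightarrow\quad\Phi_k\le-\eta.\label{eq_left}
\end{align}
\end{subequations}

Extend $y$ and $\Phi$ periodically to $k\in\mathbb Z$. For $z\in[0,Z]$, define the \emph{excess}
\begin{align*}
X(z,t)=\max_{l\le r}\sum_{k=l}^r\big(y_k(t)-z\big).
\end{align*}
By \eqref{eq_y}, $y$ sums to zero over a period. Hence this maximum, and each of the one-sided maxima below, is attained with at most $n$ terms. Every sum of consecutive $y_k$ starts at zero and changes at rate at most 4. Therefore
\begin{align}
X(z,t)\le\min\{4t,nZ\}.
\label{eq_apriori}
\end{align}
We claim that, if $W\le z\le Z$ and $X:=X(z,t)>0$, then
\begin{align}
X\big(z-W,\;t-X/4\big)\ge(1+\eta/2)X.
\label{eq_step}
\end{align}
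Note that $t-X/4\ge0$ by \eqref{eq_apriori}.

To prove \eqref{eq_step}, take an interval $[l,r]$ attaining $X$. Let $j$ be the first index in it with $\sum_{k=l}^j(y_k(t)-z)\ge X/2$. Then also $\sum_{k=j}^r(y_k(t)-z)\ge X/2$. Choose a right level $p^+$ and a left level $p^-$ in $[z-W,z]$. Keeping $j$ fixed, define
\begin{align*}
X^+(\tau)=\max_{r'\ge j}\sum_{k=j}^{r'}\big(y_k(\tau)-p^+\big),\qquad
X^-(\tau)=\max_{l'\le j}\sum_{k=l'}^{j}\big(y_k(\tau)-p^-\big).
\end{align*}
Both are at least $X/2$ at $\tau=t$.

Suppose that $X^+(\tau)>0$, and let $r'$ attain the maximum. Then $y_{r'+1}\le p^+$. Also $y_{r'}\ge p^+$, by maximality if $r'>j$ and by positivity if $r'=j$. Hence $\Phi_{r'}\ge\eta$ by \eqref{eq_right}. In the same way, if $X^-(\tau)>0$ and $l'$ attains it, then $\Phi_{l'-1}\le-\eta$ by \eqref{eq_left}. At almost every time, a maximum of finitely many Lipschitz functions has the same derivative as each function attaining it. Thus
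\begin{align}
\dot X^+\le\Phi_{j-1}-\eta\ \ \mbox{if }X^+>0,\qquad
\dot X^-\le-\eta-\Phi_j\ \ \mbox{if }X^->0.
\label{eq_oneside}
\end{align}
Both rates are at most $2-\eta$. So neither function can rise from zero to $X/2$ in a time $X/4$, and both are positive throughout $[t-X/4,t]$.

Now let $Y=X^++X^--(y_j-\max\{p^+,p^-\})$. In its derivative the terms $\Phi_{j-1}$ and $\Phi_j$ cancel, so \eqref{eq_y} and \eqref{eq_oneside} give $\dot Y\le-2\eta$ on $[t-X/4,t]$. Moreover,
\begin{align*}
Y=\max_{l'\le j\le r'}\sum_{k=l'}^{r'}(y_k-p_k),
\end{align*}
where $p_k$ equals $p^-$ for $k<j$, $p^+$ for $k>j$, and $\min\{p^+,p^-\}$ for $k=j$. Every $p_k$ lies in $[z-W,z]$. Hence
\begin{align*}
X(z-W,t-X/4)\ge Y(t-X/4)\ge Y(t)+\eta X/2\ge(1+\eta/2)X,
\end{align*}
which proves \eqref{eq_step}.

Suppose now that $t^*<\infty$ and $y_k(t^*)=Z$ for some $k$. Then $X(Z-W,t^*)\ge W$. Applying \eqref{eq_step} $M-1$ times, we find $t'\le t^*$ with $X(Z-MW,t')\ge5T$. By \eqref{eq_apriori}, $t^*>T$ and $5T\le nZ$. If instead $y_k(t^*)=-Z$, we use $(-y,-\Phi)$. This pair also satisfies \eqref{eq_levels}, after the levels are negated and their two kinds exchanged. This proves (A).

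\medskip\noindent\underline{Claim (B)}:
By \eqref{eq_plan} and \eqref{eq_y},
\begin{align*}
\dot B_k\ge\phi_k(B)-U_k+\eps-d_k.
\end{align*}
If $Q_k>B_k$, then $Q_k>0$, so $\dot Q_k=\phi_k(Q)-U_k$. Summing over these $k$ and using \eqref{eq_key} gives \eqref{eq_V}.

\medskip
We now combine the two claims. Note that $B_k\le H$ and $V(0)\le\sum_k(q_k-\frac34H)_+$.

\emph{Case I: $Hs'(H)\ge C\log n$.} For large $C$, we have $(1+\eta/2)^{M-1}>n(M+1)$, and hence $5T>nZ$. So \eqref{eq_V} holds for all time, and integration gives \eqref{eq_main}. If $d=0$, then $\dot V\le-\eps$ whenever $V>0$. Thus $V$ reaches zero in finite time and stays there.

\emph{Case II: $Hs'(H)<C\log n$.} Reset $y$ to zero at times $T,2T,\ldots$. Claim (A) applies between resets. Each reset increases $V$ by at most $nZ$, and at most $t/T$ resets occur by time $t$. Integration gives \eqref{eq_main}, because
\begin{align*}
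Z/T\le5(M+1)(1+\eta/2)^{1-M}\le Ce^{-cHs'(H)}.
\end{align*}

Finally, let $s(x)=x/(8w)$ and $d=0$. Then \eqref{eq_main} holds for every $H$. We have $\frac1{nt}\int_0^t|Q|\,d\tau=\int_0^\infty\pi_t(H)\,dH$. Hence, for any $H_0>0$,
\begin{align*}
\Qbar\le H_0+\frac1\eps\int_{H_0}^\infty\Delta(H)\,dH.
\end{align*}
Take $H_0$ to be a large multiple of $w\log\nu$. The last term vanishes if $\nu=n$, and is at most $Cw$ if $\nu=1/\eps$. This proves \eqref{eq_opt}.
\end{proof}

\begin{rem}
\label{rem1}
The operator need not know $w$ or $\eps$. Take
\begin{align}
s(x)=K\log(1+x),\qquad K=2C\log n,
\label{eq_log}
\end{align}
with $C\ge1$ from Theorem~\ref{Thm2}. For $H=\max\{1,8Kw\}$, we have $w\le1/(8s'(H))$ and $\Delta(H)=0$. So, for all $w$ and $\eps$, this one policy eventually keeps every queue at most $\max\{1,8Kw\}$ on every $(w,\eps)$-serviceable path.
\end{rem}

The discard term in \eqref{eq_main} lets us treat Markovian capacities, for which even the best policy usually has unbounded queues. The next result places no restriction on the correlations between links.

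\begin{prp}
\label{prp1}
Let Assumption~\ref{Asm_I} hold. Consider any feedback policy with $|J_k|\le1-\eta$, which may use the mode and all queues. Suppose that it has an invariant probability measure $\mu^*$ when the nominal inflows are $\theta_k+\eps$. Then, with nominal inflows $\theta_k$, the alternating policy with score \eqref{eq_log} has an invariant probability measure $\mu$ such that
\begin{align}
\sum_k\mu\{q_k>8Kw\}\le\frac{3+\max_k\theta_k}{\eps}\sum_k\mu^*\{q_k>w\},\qquad\forall w\ge1.
\label{eq_tail}
\end{align}
If a nominal mode exists, the system under the alternating policy is stable.
\end{prp}

\begin{proof}
We use the construction of Loynes \cite{loynes}. Take a stationary mode process on $\real$, and start the system empty at time $-t$. By order preservation, the queue at time 0 increases with $t$ to a limit $\tilde Q(0)\in[0,\infty]^n$. Hence, for the system started empty at time 0,
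\begin{align}
\lim_{t\to\infty}\E\,\pi_t(H)=\frac1n\sum_k\Pr\{\tilde Q_k(0)>H\}.
\label{eq_loynes}
\end{align}

Let $Q^*$ be the stationary queue process of the given policy, and let $b$ be its diversions. Then $a_k=\min\{Q_k^*,w\}$ and $d_k=(3+\max_j\theta_j)\mathbf 1_{\{Q_k^*>w\}}$ define a $(w,\eps)$-plan. Take expectations in \eqref{eq_main} with $H=8Kw$ and $q=0$. By \eqref{eq_loynes}, the law $\mu$ of $(I(0),\tilde Q(0))$ satisfies \eqref{eq_tail}. In particular, $\tilde Q(0)$ is finite a.s. Since solutions depend continuously on their initial conditions, the time shifts of $\tilde Q(0)$ form a stationary solution $\tilde Q(t)$. Thus $\mu$ is invariant.

Now let $i^*$ be nominal. By \eqref{eq_key} with $q'=0$, in this mode $|Q|$ decreases at rate at least $\min_k(u_k^{i^*}-\theta_k)>0$ until $Q=0$. Start the system from any $(i,q)$, and couple its mode to the stationary one so that they agree after a finite time. From then on, $|Q-\tilde Q|$ does not increase.

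Choose $R$ with $\mu\{i=i^*,|q|\le R\}>0$. The stationary process is a factor of the mode process, so it is ergodic. Hence, almost surely, there are arbitrarily late and arbitrarily long intervals in mode $i^*$ at whose start $|\tilde Q|\le R$. During one of them both systems empty, and afterwards they coincide. This coupling gives convergence in total variation.
\end{proof}

For independent links, we can construct a good plan directly. Suppose that $U_k$ is a function of an irreducible finite-state chain $I_k$, and that $I_1,\ldots,I_n$ are independent. Let $\Lambda_k$ be the generator of $I_k$, and let $\bar u_k$ be the stationary mean of $U_k$. We assume that, for some $\sigma\ge1$ and $\gamma>0$,
\begin{align}
|U_k-\bar u_k|\le\sigma,\qquad-\langle f,\Lambda_kf\rangle\ge\gamma\operatorname{Var}f\quad\mbox{for all }f\mbox{ and }k.
\label{eq_mix}
\end{align}
The inner product and the variance refer to the stationary law of $I_k$.

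\begin{prp}
\label{prp2}
Suppose that the links are independent, that \eqref{eq_mix} holds, and that $\bar u_k\ge\theta_k+2\eps$ for all $k$. Let $s(x)=K_0\log^2((1+x)/\eps)$, where $K_0$ is a sufficiently large absolute constant. Then the system under the alternating policy is stable, and its invariant probability measure $\mu$ satisfies
\begin{align}
\frac1n\int|q|\,d\mu\le C\log\frac1\eps\,\Big(\frac1{n\eps}+\log^{3/2}\frac1\eps\Big),
\label{eq_indep}
\end{align}
where $C$ depends only on $\sigma$ and $\gamma$.
\end{prp}

As in \cite{kanoria}, the proof treats time as a second spatial dimension. It uses the discrepancy bound of Leighton and Shor \cite{ls}, in the following form. Let random variables $Y_v$, indexed by the cells of the unit square lattice, satisfy $\E\exp(\sum h_vY_v)\le\exp(\frac12\sum h_v^2)$ for all finitely supported $h$. Let $\mathcal S_\ell$ be the family of interiors of simple closed lattice curves that pass through a given vertex and have length at most $\ell$. Then, for $\ell\ge4$ and $x>0$,
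\begin{align}
\Pr\Big\{\max_{S\in\mathcal S_\ell}\Big|\sum_{v\in S}Y_v\Big|>C\ell\big(\log^{3/4}\ell+x\big)\Big\}\le Ce^{-x^2}.
\label{eq_LS}
\end{align}
This is the generic chaining tail bound \cite[Ch.~2]{tal}, combined with the estimate $\gamma_2(\mathcal S_\ell)\le C\ell\log^{3/4}\ell$ for the metric $|S\triangle S'|^{1/2}$ \cite[Ch.~4]{tal}.

\begin{proof}[Proof of Proposition~\ref{prp2}]
We take $\eta=1/2$ and write $\xi_k=\bar u_k-U_k$. For bounded, compactly supported functions $h_k$, we have
\begin{align}
\E\exp\Big(\sum_k\int h_k\xi_k\,dt\Big)\le\exp\Big(\frac{\sigma^2}\gamma\sum_k\int h_k^2\,dt\Big)
\label{eq_subg}
\end{align}
in stationarity. This follows by a standard argument \cite{wu}. Since $\xi_k$ has mean zero, $|\langle f,\xi_kf\rangle|\le2\sigma\|f\|\sqrt{\operatorname{Var}f}$. With \eqref{eq_mix}, this gives $\langle f,(\Lambda_k+h\xi_k)f\rangle\le\sigma^2h^2\|f\|^2/\gamma$. Gr\"onwall's inequality for the Feynman--Kac equation $-\dot f=(\Lambda_k+h_k\xi_k)f$, together with independence, yields \eqref{eq_subg}.

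Let $m=\min\{n,\lceil1/\eps\rceil\}$ and $w_0=C_0(1/(m\eps)+\log^{3/2}(1/\eps))$, with $C_0$ large. For each $w\ge w_0$, we construct a $(w,\eps)$-plan with
\begin{align}
\E\,d_k(t)\le C\eps e^{-cw/w_0}.
\label{eq_disc}
\end{align}
Partition the ring into arcs with lengths in $[m,2m)$, and set $b=0$ between arcs. Fix an arc of length $r$, and let $\bar\xi$ be the average of $\xi_k$ over it. We handle $\xi_k-\bar\xi$ and $\bar\xi$ separately.

\emph{Deviations from the average.} Let $\tau=w/(16\sigma)$. Give the cell $v=(k,j)$ the value
\begin{align*}
Y_v=\frac1\tau\int_{j\tau}^{(j+1)\tau}(\xi_k-\bar\xi)\,dt,
\end{align*}
and group the cells into successive $r\times r$ blocks. The values sum to zero in each block. Subtracting the average is an orthogonal projection. So, by \eqref{eq_subg}, the variables $c\sqrt w\,Y_v$ of a block, extended by zero, satisfy the hypothesis of \eqref{eq_LS}.

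Call a block \emph{good} if, for every simple closed lattice curve in it, the sum of $Y$ over the interior is at most one tenth of the curve's length in absolute value. Apply \eqref{eq_LS}, with $x$ a small multiple of $\sqrt w$, to all vertices and all dyadic $\ell\le2(r+1)^2$. Since $w\ge w_0$, a block fails to be good with probability at most $Cr^3e^{-cw}\le C\eps e^{-cw/2}$.

Consider a set $S$ of cells in a good block. Let $\partial S$ be the set of lattice edges separating $S$ from the rest of the block. We first check that $S$ or its complement has perimeter at most $5|\partial S|$. Every row or column that meets both sets contains an edge of $\partial S$. If one of the sets contains no full row or column, it therefore has at most $2|\partial S|$ edges on the border of the block. If both contain one, these two lines are parallel, so $|\partial S|\ge r$, while the border has $4r$ edges.

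The oriented boundary of a set of cells splits into edge-disjoint simple closed curves, and the indicator of the set is a signed sum of the indicators of their interiors. Since $Y$ sums to zero over the block, we obtain $|\sum_{v\in S}Y_v|\le|\partial S|/2$. By the max-flow min-cut theorem, there is a flow between adjacent cells of the block, bounded by $1/2$, whose net outflow from each $v$ is $Y_v$.

Use the spatial components of this flow as $b_k$. Let $\dot a'_k=\xi_k-\bar\xi+b_{k-1}-b_k$, with $a'=0$ at the start of the block. At multiples of $\tau$, the value of $a_k'$ is $\tau$ times a temporal component of the flow. Hence $a'=0$ at the end of the block, and $|a_k'|\le\tau/2+(2\sigma+1)\tau\le w/4$. Set $d'=0$ in a good block. In any other block, set $a'=b=0$ and $d_k'=2\sigma$.

\emph{The average.} Divide time into periods of length $w/\eps$. Split a period into $2^N$ equal parts, where $N\ge0$ is the least integer such that the running integral of $\bar\xi$ on each part stays within $\pm w/8$. On each part, let $a''$ be the running integral of $\bar\xi$ minus its mean over that part. Then $|a''|\le w/4$, and $a''$ vanishes at the ends of the part. The mean is at most $2^N\eps/8$. Therefore $\dot a''\ge\bar\xi-\eps-d''$, where $d''=2^N\eps\mathbf 1_{\{N>0\}}$.

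By \eqref{eq_subg}, $\int_t^{t'}\bar\xi$ is sub-Gaussian with variance parameter $C|t'-t|/m$. Dudley's maximal inequality \cite[Ch.~2]{tal} gives $\Pr\{N>j\}\le C2^j\exp(-c2^jm\eps w)$. Since $m\eps w\ge w/w_0\ge1$, it follows that $\E\,d''\le C\eps e^{-cw/w_0}$.

\medskip
We have $\theta_k+\eps-U_k\le\xi_k-\eps$. Thus $a=w/2+a'+a''$, $b$, and $d=d'+d''$ form a plan satisfying \eqref{eq_disc}.

For $H\ge1$, use this plan with
\begin{align*}
w(H)=\frac1{8s'(H)}=\frac{1+H}{16K_0\log((1+H)/\eps)}.
\end{align*}
We have $Hs'(H)\ge K_0\log((1+H)/\eps)$, so $\Delta(H)\le C\eps(1+H)^{-2}$ for large $K_0$. Now \eqref{eq_main} and \eqref{eq_loynes} give
\begin{align*}
\frac1n\sum_k\Pr\{\tilde Q_k(0)>H\}\le Ce^{-cw(H)/w_0}+C(1+H)^{-2}.
\end{align*}
After enlarging $C$, this also holds when $w(H)<w_0$. Since $w_0\le C/\eps$, for $H=xw_0\log(1/\eps)$ with $x\ge1$ we have $w(H)/w_0\ge cx/(1+\log x)$. Integrating over $H$ yields \eqref{eq_indep}.

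The mode in which every link has its largest saturation rate is nominal. Stability therefore follows as in Proposition~\ref{prp1}.
\end{proof}

For $n\ge1/\eps$, the bound \eqref{eq_indep} is $O(\log^{5/2}(1/\eps))$. In comparison, a two-state link with the same spare capacity and no diversion has a mean queue of order $1/\eps$ \cite{kulkarni}. The optimality in Theorem~\ref{Thm1} concerns worst-case paths; we do not claim that the exponent $5/2$ is optimal for independent links.

\section{Illustrative examples}
\label{Sec_Ex}

The first example shows the difference between the two policy families in a small Markovian model. The second shows that Proposition~\ref{prp2} does not need a physical ring.

\subsection{A two-mode network}

Let $n$ be even and $\eps\le1/(4n)$. In mode 1, $u_k^1=\theta_k+\eps$ for all $k$. In mode 2, an incident removes one unit of capacity from server 0, and one unit is added at server $n/2$. The transition rates are arbitrary positive numbers.

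\subsubsection{Alternating routing}
In mode 2, the planner diverts $1/2$ along each side of the ring, and needs no storage. Theorem~\ref{Thm2} with $s(x)=x$ shows that all queues are at most $C\log n$ after a finite time, on every sample path.

\subsubsection{Piecewise-affine routing}
Let $g(z)=\sat(\beta z)$ with $\beta>0$. Define $B$ by $B_{-k}=B_k$, $B_{n/2}=0$, and
\begin{align*}
B_k-B_{k+1}=\frac{1/2-2\eps(k+1)}\beta\ge\frac1{4\beta},\qquad0\le k<n/2.
\end{align*}
Then $\phi_k(B)-u_k^2\ge\eps$ for all $k\ne n/2$, so \eqref{eq_sub} holds in mode 2. Hence every incident that lasts longer than $|B|/\eps$ produces a queue $Q_0\ge n/(8\beta)$.

\subsection{A general connected network}

Suppose that the servers are the vertices of a connected graph. Each edge carries a stream of rate at least 4 that can use either endpoint and is nominally split evenly.

We order the servers by a classical method \cite{sekanina}. Walk around a rooted spanning tree in depth-first order. List each vertex of even depth on its first visit, and each vertex of odd depth on its last visit. Every second step of the walk goes from odd to even depth, and each such step lists one of its endpoints. So cyclically consecutive servers in the list are joined by segments of the walk of at most three steps.

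Regard this list as the ring, and implement $J_k$ by diverting that amount along every step of the $k$-th segment. The changes cancel at intermediate servers. Each tree edge is traversed twice, so its net diversion is at most 2 in absolute value, which is feasible. The resulting dynamics are exactly \eqref{eq_dyn}. Thus, under the hypotheses of Proposition~\ref{prp2}, stability and the bound \eqref{eq_indep} hold on every such graph, with a constant that does not depend on the graph. The policy is still memoryless and monotone, and each stream reads at most four queues, all within distance three.

\end{document}
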